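# An Adaptive Enrichment Design that Preserves the Planned Power

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive enrichment trials are run to gain power, and recent work stabilizes their enrollment decisions with a Kullback–Leibler (KL) penalty. We ask whether such a trial can be guaranteed to be as powerful as the fixed trial it replaces, whatever the subgroup effects. KL enrichment cannot: under unequal prevalences it loses power at some alternative for every value of the penalty. We propose instead a Pearson χ² penalty with a centering offset. In the normal model for subgroup estimates, the design tuned for 90% power is strictly more powerful than the fixed design at every heterogeneous effect vector where the latter has power at most 98.6%. It has the same power under homogeneity and nowhere loses more than 0.06 percentage points. These constants do not depend on the sample size, the interim time, or the number and prevalences of the subgroups. We prove that some cap below 100% is unavoidable. Among two-stage designs that are free of winner's curse and lose no power near homogeneity, ours uniquely maximizes the average local power. This determines both the divergence and its tuning parameter.

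## 1 Introduction

### 1.1 Motivation and contribution

A randomized trial is sized to reach a stated power when the average treatment effect (ATE) has a stated value. Adaptive enrichment tries to improve on this by shifting enrollment toward subgroups that look promising at an interim analysis. Because the interim data are noisy, the shift can also invalidate the original power calculation.

Shao, Gong, Shen and Wei (2026) replace subgroup selection by a continuous enrollment mixture, penalized by its KL divergence from a baseline population. Their simulations single out no best penalty level, and they leave the choice of divergence open. Since their rule can stay arbitrarily close to the fixed design, it raises a question that hard selection does not: *can regularization make enrichment harmless, so that it is at least as powerful as the fixed design for all subgroup effects at once?* Our answer has two parts.

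On the design side, we derive the penalty from the exact power function. It is Pearson's χ² divergence, with an offset that keeps the expected enrollment at baseline under homogeneous effects. For sample size $N$, Stage 1 fraction $\kappa$ and planned power $1-\beta$, its weight is
$$\lambda^*=\frac{1-\kappa}{\kappa}\,\frac{z_{1-\beta}}{\sqrt N}.$$

On the theory side, we show that this locally optimal design (Theorem 2) dominates the fixed design globally, up to an explicit power cap (Theorem 1). The main tool is a dimension-free exponential inequality for Gaussian projections (Lemma 2). No design can remove the cap, and ours is sharp for symmetric enrollment constraints (Theorem 3). KL enrichment has no such guarantee (Theorem 4). The guarantee extends to multiple stages and continuous covariates, and asymptotically to non-normal outcomes with estimated variances (Theorem 5).

### 1.2 Literature review

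Tests that pool data across adaptively enriched stages are studied by Rosenblum and van der Laan (2011) and Simon and Simon (2013). Rosenblum, Fang and Liu (2020) optimize two-subgroup designs numerically under power constraints at chosen alternatives. Imbens et al. (2026) write the pooled statistic as normal noise plus a drift, and bound the regret of the drift relative to the best subgroup. We use the same statistic and decomposition.

The closest work compares adaptive and fixed designs instance by instance. Imbens, Qin and Wager (2025) prove dominance for best-arm identification with at least three arms, in terms of large-deviation exponents. Ham and Qiu (2022) find numerically that adaptive sampling improves power across a range of alternatives. Our comparison concerns power itself, is nonasymptotic, and covers every pattern of heterogeneity for any number of subgroups. We know of no earlier theorem of this kind. The aim resembles the power enhancement principle of Fan, Liao and Yao (2015), who modify the test and argue asymptotically.

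Several ingredients have precedents. Hu and Rosenberger (2003) show by Taylor expansion that variability of allocation costs power. Average local power is the criterion of SenGupta and Vermeire (1986). Projection onto the simplex is the sparsemax of Martins and Astudillo (2016), and Huang et al. (2024) advocate χ² regularization for language-model alignment. Gaussian concentration is applied to convex least squares by Chatterjee (2014) and van de Geer and Wainwright (2017). Barnhard, Opocher and Singh (2026) bound the exponential-utility loss of a stable policy by its regret plus a stability term. Lemma 2 compares with the baseline and has no remainder.

## 2 Problem setup for regularized enrichment design

There are $J\ge2$ subgroups with baseline proportions $q_j>0$, and treatment is randomized equally within each. Subgroup $j$ has effect $\tau_j$ and arm variances $\sigma_j^2(1),\sigma_j^2(0)$. Put
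$$V_j=2\sigma_j^2(1)+2\sigma_j^2(0),\qquad g_j=\tau_j/\sqrt{V_j},\qquad \theta_j=\sqrt N g_j .$$
Stage $t$ enrolls $\kappa_tN$ subjects in proportions $p^{(t)}$. Unless stated otherwise there are two stages, with $\kappa_1=\kappa\in(0,1)$ and $p^{(1)}=q$. The trial population is $\bar p=\sum_t\kappa_tp^{(t)}$.

Let $\hat\theta_j^{(t)}=\sqrt N\hat g_j^{(t)}$ be the estimate from stage $t$, and let $S_j^{(t)}=\kappa_tp_j^{(t)}\hat\theta_j^{(t)}$. In the normal model, given the earlier stages,
$$S_j^{(t)}\sim N\big(\kappa_tp_j^{(t)}\theta_j,\ \kappa_tp_j^{(t)}\big)\quad\text{independently over }j. \tag{1}$$
This is exact for normal outcomes with known variances, apart from rounding to whole subjects.

The *pooled test* rejects when $Z=\sum_{t,j}S_j^{(t)}$ exceeds $z=z_{1-\alpha}$, where $\alpha<1/2$. Under any design $Z-\bar p^\top\theta\sim N(0,1)$. Hence the probability of rejecting while the trial-population effect $\bar p^\top\theta$ is nonpositive is at most $\alpha$. When all $V_j=V$, we have $Z=\sqrt{N/V}\,\hat\tau$, with $\hat\tau$ the ATE estimator of Shao et al.

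Write $\pi(\theta)$ for the power of a design, and $\varphi$, $\Phi$, $\bar\Phi=1-\Phi$ for the normal density, distribution function and tail. The fixed design keeps $p^{(2)}=q$ and has power
$$\pi_0(\theta)=\Phi(m),\qquad m=\mu-z,\qquad \mu=q^\top\theta .$$
With unequal variances and population prevalences $q^0$, one can take $q_j\propto q_j^0\sqrt{V_j}$. The fixed design is then the Neyman-allocated test of the population ATE.

Give $\mathbb R^J$ the inner product $\langle u,v\rangle=\sum_jq_ju_jv_j$ and norm $|\cdot|$. Let $H=\{v:\langle v,\mathbf 1\rangle=0\}$, of dimension $d=J-1$, and let $G$ be standard normal on $H$. The true and estimated *contrasts* are
$$\delta=\sqrt\kappa\,(\theta-\mu\mathbf 1),\qquad W=\sqrt\kappa\,\big(\hat\theta^{(1)}-\langle\hat\theta^{(1)},\mathbf 1\rangle\mathbf 1\big)\ \sim\ \delta+G .$$
Encode the Stage 2 mixture as $h=c\,(p^{(2)}/q-\mathbf 1)\in H$, where $c=(1-\kappa)/\sqrt\kappa$. Then
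$$\bar p^\top\theta=\mu+\Delta,\qquad \Delta=\langle h,\delta\rangle .$$

A *contrast rule* is one for which $h=h(W)$. Lemma 1 shows that these are exactly the rules under which the pooled estimator has no winner's curse. They include both KL rules of Shao et al. The first is the exponential tilt
$$p_j^{(2)}\propto q_j\exp\big(\hat g_j^{(1)}/\lambda\big),\qquad\lambda>0. \tag{2}$$
The second, for $J=2$ and a common known variance, penalizes the cumulative mixture:
$$\bar p=\arg\max_{p\ge\kappa q}\big\{p^\top\hat g^{(1)}-\lambda\,\mathrm{KL}(p\|q)\big\},\qquad\lambda\ge0. \tag{3}$$

**Remark 1 (Two ways in which enrichment loses power).** First, rare subgroups have noisy estimates, and exponential tilting turns this noise into systematic over-enrollment. Power falls if those subgroups respond slightly less than the rest. Second, power is concave in the drift above 50%, so random changes of population are costly even when they average to zero. The offset and the penalty below address these two problems in turn.

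## 3 Proposed enrichment design

Let $\mathcal P$ be the set of permitted Stage 2 mixtures. We take it to be closed and convex, with $q$ in its interior relative to the simplex. Its image $C=\{c(p/q-\mathbf 1):p\in\mathcal P\}$ is then a compact convex neighborhood of $0$ in $H$. The default is the whole simplex. We call $\mathcal P$ *symmetric* if $C=-C$. Examples are the cap $p_j\le2q_j$, and the whole simplex for two equally prevalent subgroups.

### 3.1 Oracle enrichment design

Our oracle knows the average effect $\mu$, with $m>0$, but does not know the contrasts. By Lemma 1, a contrast rule has power
$$\pi(\theta)=\mathbb E\,\Phi\big(m+\langle h(\delta+G),\delta\rangle\big). \tag{4}$$
It avoids a first-order loss near $\delta=0$ only if $\mathbb Eh(G)=0$. Its second-order gain, averaged over the direction of $\delta$, is proportional to
$$\Gamma_m(h)=\underbrace{\mathbb E\langle h(G),G\rangle}_{\text{(i)}}-\underbrace{\frac m2\,\mathbb E|h(G)|^2}_{\text{(ii)}} .$$
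Both facts are derived in Section S.1.

Term (i) measures how strongly enrollment follows the evidence. Term (ii) is the cost of concavity. Since $|h|^2=c^2\sum_j(p_j^{(2)}-q_j)^2/q_j$, this cost is a χ² divergence. The oracle maximizes $\Gamma_m$ subject to $\mathbb Eh(G)=0$, and the Lagrange multiplier of the constraint is our offset.

### 3.2 Proposed two-stage adaptive enrichment design

Fix $\ell>0$, and let $\Pi_C$ be the projection of $H$ onto $C$. Define
$$h_\ell(x)=\Pi_C\Big(\frac{x+b}{\ell}\Big),\qquad\text{where } b\in H\text{ solves }\ \mathbb E\,h_\ell(G)=0. \tag{5}$$
The offset $b$ minimizes a smooth convex function and is computed before the trial. We recommend $\ell=z_{1-\beta}$, the planning value of $m$.

**Stage 1.** *Enroll $\kappa N$ subjects in proportions $q$.*

**After Stage 1.** *With $\lambda=(1-\kappa)\ell/(\kappa\sqrt N)$, compute*
$$p^{(2)}=\arg\max_{p\in\mathcal P}\Big\{\sum_jp_j\Big(\hat g_j^{(1)}+\frac{b_j}{\sqrt{\kappa N}}\Big)-\frac\lambda2\sum_j\frac{(p_j-q_j)^2}{q_j}\Big\}.$$

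**Stage 2.** *Enroll the remaining subjects in proportions $p^{(2)}$.*

**After Stage 2.** *Reject if $Z>z$, and report $Z\pm z_{1-\alpha/2}$ for $\bar p^\top\theta$.*

Up to an additive constant and a positive factor, the interim objective is $\langle h,W+b\rangle-\ell|h|^2/2$. Its maximizer is therefore $h_\ell(W)$.

## 4 Generalization of the proposed design

### 4.1 Multiple stages

Let the stage fractions be $\kappa_1,\dots,\kappa_K$, and put $R_t=\sum_{s>t}\kappa_s$. After each stage $t<K$, apply (5) to the data of that stage with the same $\ell$. In doing so, replace $q$ by $p^{(t)}$ restricted to its support, $\kappa$ by $\kappa_t$, and $c$ by $R_t/\sqrt{\kappa_t}$. All mixtures on that support are permitted. If only one subgroup remains, it is kept.

### 4.2 Continuous covariates setting

Let $Q$ be the baseline covariate distribution and $\theta\in L^2(Q)$ an arbitrary scaled effect function. In the white-noise version of (1), stage $t$ enrolls from $P^{(t)}$, with $P^{(1)}=Q$. It yields a Gaussian process $S^{(t)}(f)$ with mean $\kappa_t\int f\theta\,dP^{(t)}$ and covariance $\kappa_t\int ff'\,dP^{(t)}$.

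Choose bounded, mean-zero, orthonormal features $f_1,\dots,f_d$ in $L^2(Q)$, with span $H$. Set
$$W=\kappa^{-1/2}\sum_kS^{(1)}(f_k)f_k,\qquad C=\{h\in H:h\ge-c\},\qquad \frac{dP^{(2)}}{dQ}=1+\frac{h_\ell(W)}c .$$
Here $Z=S^{(1)}(1)+S^{(2)}(1)$, $\mu=\int\theta\,dQ$, and $\delta$ is the projection of $\sqrt\kappa\,\theta$ onto $H$. The features need not describe $\theta$ correctly.

## 5 Theoretical investigation

We first study the enrollment rule, then its power, and then the limits of any such guarantee. All proofs are in the Supplementary Materials.

**Assumption 1 (Normal model).** The data follow (1).

**Assumption 2 (General outcomes).** Outcomes are independent, and identically distributed across stages within each subgroup and arm. Their fourth moments are at most $B<\infty$ and their variances are at least $v_0>0$.

Theorem 5 uses Assumption 2. The other results use Assumption 1. A *level-$\alpha$ test* is any test whose rejection probability at $\theta=0$ is at most $\alpha$.

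### 5.1 Theoretical properties of the enrollment rule

**Lemma 1 (Freedom from winner's curse).** *Under a contrast rule, $Z-\bar p^\top\theta$ is standard normal and independent of $W$. Conversely, suppose $p^{(2)}$ is a function of $\hat\theta^{(1)}$ and $\mathbb E_\theta[Z-\bar p^\top\theta\mid\bar p]=0$ for every $\theta$. Then the rule agrees almost everywhere with a contrast rule.*

**Lemma 2 (Exponential inequality).** *The offset in (5) exists and is unique. For every $\delta\in H$,*
$$\mathbb E\exp\big\{-2\ell\,\langle h_\ell(\delta+G),\delta\rangle\big\}\le1. \tag{6}$$

Lemma 1 gives (4), and shows that the reported interval is exact conditionally on the enrollment decision. By Lemma 2, enrichment lowers the drift by $s>0$ or more with probability at most $e^{-2\ell s}$, however large the heterogeneity.

### 5.2 Theoretical properties of the power function

The normal hazard $r=\varphi/\bar\Phi$ increases from $0$ to $\infty$. Define $m_\ell$ by $r(m_\ell)=2\ell$.

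**Theorem 1 (Power dominance).** *For every $J,q,\kappa,N,\mathcal P$ and $\ell>0$, the proposed design satisfies the following.*

*(a) For all $\theta\in\mathbb R^J$,*
$$\pi(\theta)\ge\min\{\pi_0(\theta),\Phi(m_\ell)\}.$$
*If $\delta=0$ then $\pi=\pi_0$. If $\delta\neq0$ and $m\le m_\ell$ then $\pi>\pi_0$.*

*(b) For all $\theta$, we have $\pi_0(\theta)-\pi(\theta)\le\bar\Phi(m_\ell)/(2e^2\ell^2)$.*

*(c) If $\mathcal P$ is symmetric, then $\pi(\theta)\ge\min\{\pi_0(\theta),\Phi(2\ell)\}$ for all $\theta$.*

*Parts (a) and (b) also hold for both designs of Section 4.*

Thus every sample size calculation for the fixed trial, at a target power up to $\Phi(m_\ell)$, remains valid for the enriched trial. The planning value of $\mu$ need not be correct.

For fixed $\mu$, let $\bar\pi_h(\varepsilon)$ be the power of rule $h$ averaged over $\delta$ uniform on the sphere of radius $\varepsilon$ in $H$. On this sphere the between-subgroup variance of $\theta$ is constant.

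**Theorem 2 (Local optimality).** *Fix $\mu$ with $\Phi(m)\ge0.73$, or with $m>0$ if $\mathcal P$ is symmetric. At this $\mu$, the rule $h_m$ has $\pi\ge\pi_0$ for every $\delta$.*

*Let $h$ be any contrast rule with values in $C$, used with any level-$\alpha$ test, such that $\pi\ge\pi_0$ at this $\mu$ for all small $\delta$. Then*
$$\lim_{\varepsilon\to0}\frac{\bar\pi_{h_m}(\varepsilon)-\bar\pi_h(\varepsilon)}{\varepsilon^2}\ \ge\ \frac{m\varphi(m)}{2d}\,\mathbb E|h(G)-h_m(G)|^2 .$$
*In particular, no other contrast rule with values in $C$ is everywhere at least as powerful as $h_m$.*

The competitors in Theorem 2 include every divergence, every penalty level and every hard selection rule based on the contrasts. At the planning value $m=z_{1-\beta}$, the optimal rule has weight $\lambda^*$.

**Theorem 3 (Necessity and sharpness of the cap).**

*(a) Consider any design with finitely many stages of prespecified sizes, whose mixtures depend arbitrarily on earlier data and on external randomization. Suppose some level-$\alpha$ test has $\pi\ge\pi_0$ on $(0,\infty)^J$. Then $\bar p=q$ almost surely and $\pi\equiv\pi_0$.*

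*(b) Fix $q$, $\mathcal P$, $\ell$ and $m>2\ell$. For all sufficiently small $\kappa$, the proposed design has $\pi<\pi_0=\Phi(m)$ at some $\theta\in(0,\infty)^J$.*

The best cap that is uniform in $\kappa$ is therefore exactly $\Phi(2\ell)$ for symmetric $\mathcal P$. In general it lies between $\Phi(m_\ell)$ and $\Phi(2\ell)$, and $2\ell-m_\ell<1/m_\ell$ when $m_\ell>0$.

**Theorem 4 (Power loss under KL enrichment).** *Let $\mu>0$.*

*(a) Suppose $q$ is not uniform. For rule (2) or (3), any $\lambda$ and any level-$\alpha$ test, there is $\theta\in(0,\infty)^J$ with $q^\top\theta=\mu$ and $\pi(\theta)<\pi_0(\theta)$.*

*(b) Suppose $q$ is uniform on $J=kn$ subgroups, with $\theta_j=k\mu$ in $n$ of them and $\theta_j=0$ in the rest. Let $n\to\infty$ with $k$ and $\kappa$ fixed, and with $\lambda\sqrt N$ bounded away from zero and $o(\sqrt{J/\log J})$. The power of rule (2) with the pooled test converges to*
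$$\big(1-\tfrac1k\big)\Phi(\kappa\mu-z)+\tfrac1k\Phi\big(\kappa\mu+(1-\kappa)k\mu-z\big).$$

For large $k$, this limit is close to the power of a trial whose entire second stage enrolls nonresponders.

For general outcomes, enroll $n_j^{(t)}=\lfloor\kappa_tNp_j^{(t)}/2\rfloor$ subjects per arm. Let $S_j^{(t)}$ be $2(N\hat V_j)^{-1/2}$ times the treated total minus the control total, where $\hat V_j$ uses the Stage 1 sample variances. Let $\pi_N$ and $\pi_{0,N}$ be the resulting powers of the proposed and fixed designs.

**Theorem 5 (Estimated variances and non-normal outcomes).** *Fix $J,q,\kappa,\mathcal P,\ell,B$ and $v_0$. With the infimum taken over all laws satisfying Assumption 2,*
$$\liminf_{N\to\infty}\ \inf\big[\pi_N-\min\{\pi_{0,N},\Phi(m_\ell)\}\big]\ge0 .$$
*Over those laws with $\max_j\tau_j\le0$, we have $\limsup_N\sup\pi_N\le\alpha$.*

## 6 Numerical illustration

The values here are evaluations of the formulas above, without simulation. Table 1 uses $\ell=z_{1-\beta}$, with caps rounded down and losses rounded up.

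**Table 1.** Guarantees of Theorem 1.

| Planned power | $\lambda^*$ for $N=1000$, $\kappa=\frac12$ | Cap, any $\mathcal P$ | Cap, symmetric $\mathcal P$ | Bound on loss at any $\theta$ |
|---|---|---|---|---|
| 0.80 | 0.027 | 0.882 | 0.953 | 0.012 |
| 0.90 | 0.041 | 0.986 | 0.994 | 0.0006 |
| 0.95 | 0.052 | 0.998 | 0.999 | 0.00004 |

The guarantee leaves room for large gains. Take $\alpha=0.05$, $\kappa=1/2$ and $\ell=z_{0.9}$, with two equally prevalent subgroups of which only one benefits. When the fixed design has power 0.80, numerical integration of (4) gives about 0.96.

The losses it prevents can also be large. Keep $\alpha$ and $\kappa$, and let the fixed design have power 0.90. If $q_1=0.1$ and $\theta_1=0$, rule (3) with $\lambda=0$ selects the wrong subgroup with probability 0.245, and the pooled test has power 0.80. The limit in Theorem 4(b) tends to 0.43 as $k$ grows. The proposed design has power above 0.90 in both settings.

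## 7 Discussion

Enrichment cannot dominate the fixed design at every power level, but it can do so up to any chosen level, and the power function itself selects the penalty. A rejection establishes benefit in the enrolled population. A claim about the baseline population needs its own test.

Two questions remain open. First, we have not closed the gap between $m_\ell$ and $2\ell$ for asymmetric constraints. Second, Theorem 2 covers two-stage contrast rules and weights all directions of heterogeneity equally. Rules that also react to the interim overall effect may gain more power, at the cost of the conditional bias identified in Lemma 1.

## Supplementary Materials

We use three standard facts.

* **(F1)** Projection onto a closed convex set satisfies $|\Pi x-\Pi y|^2\le\langle\Pi x-\Pi y,x-y\rangle$.
* **(F2)** If $f$ is $L$-Lipschitz and $\mathbb Ef(G)=0$, then $\mathbb Ee^{f(G)}\le e^{L^2/2}$ (Boucheron, Lugosi and Massart, 2013, Theorem 5.5).
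* **(F3)** The normal hazard satisfies $0<r'<1$ (Sampford, 1953), and $x<r(x)<x+1/x$ for $x>0$ (Gordon, 1941).

### S.1 Proof of Lemma 1, and two preliminaries

Put $U=\sqrt\kappa\langle\hat\theta^{(1)},\mathbf 1\rangle$. The vector $\sqrt\kappa(\hat\theta^{(1)}-\theta)$ is standard normal for our inner product. Hence $U\sim N(\sqrt\kappa\mu,1)$ is independent of $W$, and
$$Z-\bar p^\top\theta=\sqrt\kappa\,(U-\sqrt\kappa\mu)+\sqrt{1-\kappa}\,\xi ,$$
where $\xi$ is standard normal and independent of Stage 1. This proves the first claim.

For the converse, write $\bar p=\bar p(U,W)$. The hypothesis gives $\mathbb E_\theta[(U-\sqrt\kappa\mu)\bar p]=0$, which says that $\partial_\mu\mathbb E_\theta\bar p=0$ at fixed $\delta$. Thus $\mathbb E_\theta[\bar p(U,W)-\tilde p(W)]=0$ for all $\theta$, where $\tilde p(w)=\int\bar p(u,w)\varphi(u)\,du$. Completeness of the normal location family gives $\bar p=\tilde p(W)$ almost everywhere. ∎

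*The pooled test is forced.* For any design in Theorem 3(a), the likelihood ratio against $\theta=0$ is
$$L_\theta=\exp\Big(\sum_{t,j}\theta_jS_j^{(t)}-\tfrac12\sum_j\bar p_j\theta_j^2\Big). \tag{7}$$
In particular $L_{\mu\mathbf 1}=e^{\mu Z-\mu^2/2}$. Let $\mu>0$. By uniqueness in the Neyman–Pearson lemma, a level-$\alpha$ test with power at least $\Phi(\mu-z)$ at $\mu\mathbf 1$ equals the pooled test almost surely. This equality holds under every $\theta$, because the laws are equivalent.

*Local expansion.* Changing measure in (4) gives
$$\pi-\Phi(m)=\mathbb E\Big[e^{\langle G,\delta\rangle-|\delta|^2/2}\big\{\Phi(m+\langle h(G),\delta\rangle)-\Phi(m)\big\}\Big].$$
Since $h=h(G)$ is bounded, Taylor's theorem yields
$$\frac{\pi-\Phi(m)}{\varphi(m)}=\langle\mathbb Eh,\delta\rangle+\mathbb E\big[\langle h,\delta\rangle\langle G,\delta\rangle\big]-\frac m2\mathbb E\langle h,\delta\rangle^2+O(|\delta|^3). \tag{8}$$
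Averaging over the sphere gives
$$\bar\pi_h(\varepsilon)=\Phi(m)+\varphi(m)\,\Gamma_m(h)\,\varepsilon^2/d+O(\varepsilon^3). \tag{9}$$

### S.2 Proof of Lemma 2

Let $C$ contain the ball of radius $\rho>0$ about $0$. Put $T=\Pi_{\ell C}$, so that $\ell h_\ell(x)=T(x+b)$. The function
$$\Psi(b)=\mathbb E\max_{u\in C}\{\langle u,G+b\rangle-\ell|u|^2/2\}$$
is convex and differentiable, with gradient $\mathbb ET(G+b)/\ell$. Taking $u=\rho b/|b|$ shows that $\Psi(b)\ge\rho|b|-\ell\rho^2/2$. So $\Psi$ has a minimizer, and the minimizer solves (5).

If $b$ and $b'$ both solve (5), then (F1) gives
$$\mathbb E|T(G+b)-T(G+b')|^2\le\langle\mathbb ET(G+b)-\mathbb ET(G+b'),\,b-b'\rangle=0 .$$
By continuity, $T(b'-b)=T(0)=0$. Since $0$ is interior to $\ell C$, it follows that $b'=b$.

Now consider the reflection $A(x)=x-2\ell h_\ell(x)$. With $D=T(x+b)-T(y+b)$, (F1) gives
$$|A(x)-A(y)|^2=|x-y|^2-4\langle D,x-y\rangle+4|D|^2\le|x-y|^2 .$$
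Thus $f(x)=\langle A(x),\delta\rangle$ is $|\delta|$-Lipschitz, and $\mathbb Ef(G)=0$ by the choice of $b$. A change of measure and (F2) give
$$\mathbb Ee^{-2\ell\langle h_\ell(\delta+G),\delta\rangle}=\mathbb Ee^{\langle G,\delta\rangle-|\delta|^2/2-2\ell\langle h_\ell(G),\delta\rangle}=e^{-|\delta|^2/2}\,\mathbb Ee^{f(G)}\le1 .\qquad∎$$

### S.3 Proof of Theorem 1

(a) By (F3), $\log\bar\Phi$ is strictly concave. Therefore
$$\bar\Phi(m+y)\le\bar\Phi(m)e^{-r(m)y},\qquad\text{strictly if }y\ne0. \tag{10}$$
If $m\le m_\ell$, then $r(m)\le2\ell$. By (4), Jensen's inequality and (6),
$$1-\pi\le\bar\Phi(m)\,\mathbb Ee^{-r(m)\Delta}\le\bar\Phi(m)\big(\mathbb Ee^{-2\ell\Delta}\big)^{r(m)/(2\ell)}\le\bar\Phi(m).$$
If $\delta\ne0$, then $\Delta$ is not almost surely constant, because $h_\ell(x)=(x+b)/\ell$ on an open set. The first inequality is then strict. If $\delta=0$, then $\Delta=0$ and $\pi=\pi_0$.

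If $m=m_\ell+x$ with $x>0$, apply (10) at $m_\ell$ with $y=x+\Delta$. This gives $1-\pi\le\bar\Phi(m_\ell)e^{-2\ell x}$, and so $\pi\ge\Phi(m_\ell)$.

(b) Only $m=m_\ell+x$ with $x>0$ needs attention. Since $r'<1$, we have $1-\pi_0\ge\bar\Phi(m_\ell)e^{-2\ell x-x^2/2}$. Hence
$$\pi_0-\pi\le\bar\Phi(m_\ell)e^{-2\ell x}\big(1-e^{-x^2/2}\big)\le\bar\Phi(m_\ell)\,e^{-2\ell x}x^2/2 .$$
The right side is largest at $x=1/\ell$, which gives the bound.

(c) By symmetry and uniqueness, $b=0$ and $h_\ell$ is odd. Let $[y]_a$ denote $y$ truncated to $[-a,a]$, and set
$$f_a(x)=\langle x,\delta\rangle-2\ell\,[\langle h_\ell(x),\delta\rangle]_a .$$
Truncation is nondecreasing and 1-Lipschitz. So for each pair $x,y$ there is $s\in[0,1]$ with
$$f_a(x)-f_a(y)=(1-s)\langle x-y,\delta\rangle+s\{f(x)-f(y)\},$$
where $f$ is as in Section S.2. Thus $f_a$ is $|\delta|$-Lipschitz, and it has mean zero because it is odd. The last step of Section S.2 now gives $\mathbb Ee^{-2\ell[\Delta]_a}\le1$ for every $a>0$.

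For $m\le2\ell$ and $y$ of either sign,
$$\frac{\Phi(m+y)-\Phi(m)}{\varphi(m)}=\int_0^ye^{-ms-s^2/2}ds\ \ge\int_0^ye^{-2\ell s-s^2/2}ds=\int_0^\infty ae^{-a^2/2}\,\frac{1-e^{-2\ell[y]_a}}{2\ell}\,da .$$
The last equality uses $e^{-s^2/2}=\int_{|s|}^\infty ae^{-a^2/2}da$. Setting $y=\Delta$ and taking expectations gives $\pi\ge\Phi(m)$. For $m>2\ell$, use that (4) increases in $m$.

*Multiple stages.* Let $W_t$ be the contrasts of stage $t$, and put $\xi_t=\kappa_t^{-1/2}\sum_j(S_j^{(t)}-\kappa_tp_j^{(t)}\theta_j)$. Given the past, $\xi_t$ is standard normal and independent of $W_t$, whose law depends only on $W_1,\dots,W_{t-1}$. The joint law therefore factorizes, and the sequences $(\xi_t)$ and $(W_t)$ are independent. Summation by parts gives
$$\bar p^\top\theta=\mu+\Delta,\qquad\Delta=\sum_{t<K}\Delta_t,\qquad\Delta_t=R_t\,(p^{(t+1)}-p^{(t)})^\top\theta .$$
Hence $\pi=\mathbb E\Phi(m+\Delta)$. Applied conditionally, Lemma 2 gives $\mathbb E[e^{-2\ell\Delta_t}\mid\text{past}]\le1$, so $\mathbb Ee^{-2\ell\Delta}\le1$. If $\delta\ne0$, then $\Delta_1$ is nonconstant, and Jensen's inequality gives $\mathbb Ee^{-\ell\Delta}\le\mathbb Ee^{-\ell\Delta_1}<1$. Thus $\mathbb P(\Delta\ne0)>0$, and the proofs of (a) and (b) apply.

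*Continuous covariates.* The set $C$ contains a ball about $0$ because the features are bounded. It is closed and convex. It is bounded because it contains no ray: a nonnegative function with mean zero vanishes. Moreover $W\sim\delta+G$ is independent of $S^{(1)}(1)$, and the drift of $Z$ is
$$\mu+\sqrt\kappa\int h_\ell(W)\,\theta\,dQ=\mu+\langle h_\ell(W),\delta\rangle .$$
So (4) and (6) hold, and the proofs of (a) and (b) apply again. ∎

### S.4 Proof of Theorem 2

By (F3), $r(m)-2m$ is decreasing. It is negative at $\Phi^{-1}(0.73)\approx0.6128$, where $r<1.225<2m$. Hence $m\le m_\ell$ for $\ell=m$, and the first claim follows from Theorem 1(a). In the symmetric case it follows from Theorem 1(c).

The competitor has $\pi\ge\pi_0$ at $\delta=0$, so it uses the pooled test. By (8), it also has $\mathbb Eh(G)=0$. The function $u\mapsto\langle u,x+b\rangle-m|u|^2/2$ is $m$-strongly concave and is maximized over $C$ at $h_m(x)$. Therefore, with both rules evaluated at $x$,
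$$\langle h,x+b\rangle-\tfrac m2|h|^2\le\langle h_m,x+b\rangle-\tfrac m2|h_m|^2-\tfrac m2|h-h_m|^2 .$$
Set $x=G$ and take expectations. The terms in $b$ vanish, leaving $\Gamma_m(h_m)-\Gamma_m(h)\ge\frac m2\mathbb E|h-h_m|^2$. Equation (9) gives the stated limit.

A rule that is everywhere as powerful as $h_m$ meets the hypothesis and makes the limit nonpositive. It therefore equals $h_m$ almost everywhere. ∎

### S.5 Proof of Theorem 3

(a) By Section S.1, the test is the pooled test. Suppose $\mathbb P_0(\bar p\ne q)>0$. Then $\mathbb P_0(\bar p_j\le q_j-\eta)>0$ for some $j$ and $\eta>0$. With $e_j$ the $j$th coordinate vector, put
$$v=(e_j-q_j\mathbf 1)/\eta,\qquad \mathcal E=\{\bar p^\top v\le-1,\ z-\tfrac12<Z\le z\},$$
so that $q^\top v=0$. The mixture $\bar p$ is determined before the last stage is observed, and at that time $Z$ is conditionally normal and nondegenerate. Thus $\mathbb P_0(\mathcal E)>0$, and hence $\mathbb P_v(\mathcal E)>0$.

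By (7), $L_{\mu\mathbf 1+v}=L_v\exp(\mu Z-\mu^2/2-\mu\,\bar p^\top v)$. For $\mu\ge z$ it follows that
$$1-\pi(\mu\mathbf 1+v)\ge\mathbb P_v(\mathcal E)\,e^{\mu/2}\,e^{\mu z-\mu^2/2},\qquad\text{whereas}\qquad 1-\pi_0(\mu\mathbf 1+v)\le e^{\mu z-\mu^2/2}.$$
For large $\mu$ the vector $\mu\mathbf 1+v$ is positive, and these bounds contradict $\pi\ge\pi_0$. So $\bar p=q$ almost surely. Then $Z\sim N(q^\top\theta,1)$ for every $\theta$, and $\pi\equiv\pi_0$.

(b) As $\kappa\to0$, the sets $\ell C$ increase to $H$. Since $|T(x)-x|\le|x|\mathbf 1\{x\notin\ell C\}$, the map $F(u)=\mathbb ET(G+u)$ converges to the identity uniformly on bounded sets. Fix $\eta>0$. Eventually $\langle F(u),u\rangle>0$ on $|u|=\eta$. By (F1), $F$ is monotone, so the same inequality holds on $|u|\ge\eta$.

Hence the offset tends to $0$, and $\ell h_\ell(G)\to G$ in $L^2$. It follows that
$$\Gamma_m(h_\ell)\to\frac d\ell\Big(1-\frac m{2\ell}\Big)<0 .$$
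By (9), power is lost at arbitrarily small $\delta$. Such $\theta$ are positive because $\mu>0$. ∎

### S.6 Proof of Theorem 4

(a) A test other than the pooled test loses power at $\mu\mathbf 1$. For the pooled test it suffices to show that $\mathbb Eh(G)\ne0$, since (8) then gives a loss at $\delta=-\varepsilon\,\mathbb Eh(G)$ for small $\varepsilon>0$. Work under $\theta=0$, and label the subgroups so that $q_1<q_2$.

For rule (2), the variables $y_j=\hat g_j^{(1)}/\lambda$ are independent centered normals with variances proportional to $1/q_j$. Put $u=(y_1-y_2)/2$, $s=(y_1+y_2)/2$ and $R=\sum_{j>2}q_je^{y_j}$. For $u\ne0$, replacing $q_1$ and $q_2$ in the denominator by their average gives
$$\frac{p_1^{(2)}}{q_1}-\frac{p_2^{(2)}}{q_2}=\frac{e^{y_1}-e^{y_2}}{q_1e^{y_1}+q_2e^{y_2}+R}>\frac{2\sinh u}{(q_1+q_2)\cosh u+Re^{-s}} .$$
Because $\operatorname{Var}y_1>\operatorname{Var}y_2$, we can write $s=\gamma u+\zeta$ with $\gamma>0$ and $u,\zeta,R$ independent. For fixed $(\zeta,R)$, the values of the right side at $u$ and $-u$ have a nonnegative sum. The left side therefore has positive mean, and $\mathbb E_0p^{(2)}\ne q$.

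For rule (3), put $y=(\hat g_1^{(1)}-\hat g_2^{(1)})/\lambda$, which is symmetrically distributed. For $y>0$, the increase of $\bar p_1$ over $q_1$ at $y$ and its decrease at $-y$ are, respectively,
$$\min\Big\{\frac{q_1q_2(e^y-1)}{q_1e^y+q_2},\,(1-\kappa)q_2\Big\}\quad\text{and}\quad\min\Big\{\frac{q_1q_2(e^y-1)}{q_1+q_2e^y},\,(1-\kappa)q_1\Big\}.$$
The first is strictly larger, so $\mathbb E_0\bar p_1>q_1$. For $\lambda=0$ only the second entry of each minimum remains, and the conclusion is the same.

(b) Put $\nu=\lambda\sqrt N$ and $\gamma=\sqrt{J/\kappa}/\nu$. Then $p_j^{(2)}\propto\exp(\theta_j/\nu+\gamma\xi_j)$, with independent standard normal $\xi_j$. Let $w_j\propto e^{\gamma\xi_j}$ sum to one. Gaussian integration by parts gives
$$\gamma\,\mathbb E\Big(1-\sum_jw_j^2\Big)=\mathbb E\sum_jw_j\xi_j\le\mathbb E\max_j\xi_j\le\sqrt{2\log J}=o(\gamma).$$
Let $I=\arg\max_j\xi_j$, which is uniform on the subgroups. Then $w_I\ge\sum_jw_j^2\to1$ in probability. Also $1-p_I^{(2)}\le e^{k\mu/\nu}(1-w_I)$. Thus $\bar p^\top\theta=\kappa\mu+(1-\kappa)\theta_I+o_p(1)$, and (4) gives the limit. ∎

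### S.7 Proof of Theorem 5

Take any sequence of laws satisfying Assumption 2. We can write
$$S_j^{(t)}=(V_j/\hat V_j)^{1/2}\big\{2n_j^{(t)}\theta_j/N+\xi_j^{(t)}\big\}.$$
Given the past, the $\xi_j^{(t)}$ are independent centered sums with variances $2n_j^{(t)}/N=\kappa_tp_j^{(t)}+O(1/N)$. The third absolute moments of their summands total $O(N^{-1/2})$. Apply the Berry–Esseen theorem to Stage 1, and conditionally to Stage 2. It shows that $(\xi_1^{(1)},\dots,\xi_J^{(1)},\sum_j\xi_j^{(2)})$ converges to independent centered normals with variances $\kappa q_1,\dots,\kappa q_J,1-\kappa$.

The moment bounds give $V_j/\hat V_j=1+O_p(N^{-1/2})$ and $\theta=O(\sqrt N)$. If all $\tau_j\le0$, then $Z\le\sum_{t,j}\xi_j^{(t)}+o_p(1)$, which proves the level claim. In general,
$$W=\delta+O_p(1),\qquad Z=\mu+\Delta+O_p(1),$$
with $\Delta=0$ for the fixed design. Every subsequence has a further subsequence of one of three types.

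1. *$\mu\to-\infty$.* Then $\pi_{0,N}\to0$.
2. *$\mu$ is bounded below and $\mu+|\delta|\to\infty$.* Compare the interim objective at its maximizer and at a point $u\in C$ with $\langle u,\delta\rangle=\rho|\delta|$. Since $C$ is bounded, this gives $\Delta\ge\rho|\delta|-O_p(1)$. Hence $\pi_N\to1$.
3. *$\theta$ converges.* Since $h_\ell$ is continuous, $\pi_N$ and $\pi_{0,N}$ converge to their values in model (1), and Theorem 1(a) applies.

In each case the lower limit of $\pi_N-\min\{\pi_{0,N},\Phi(m_\ell)\}$ is nonnegative. ∎

## References

Barnhard, H., Opocher, G. and Singh, R. (2026). Stable policy learning. arXiv:2609.19418.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Ann. Statist.* 42.

Fan, J., Liao, Y. and Yao, J. (2015). Power enhancement in high-dimensional cross-sectional tests. *Econometrica* 83.

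Gordon, R. D. (1941). Values of Mills' ratio of area to bounding ordinate and of the normal probability integral for large values of the argument. *Ann. Math. Statist.* 12.

Ham, D. W. and Qiu, J. (2022). Hypothesis testing in adaptively sampled data: ART to maximize power beyond iid sampling. arXiv:2205.02430.

Hu, F. and Rosenberger, W. F. (2003). Optimality, variability, power: evaluating response-adaptive randomization procedures for treatment comparisons. *J. Amer. Statist. Assoc.* 98.

Huang, A., Zhan, W., Xie, T., Lee, J. D., Sun, W., Krishnamurthy, A. and Foster, D. J. (2024). Correcting the mythos of KL-regularization. arXiv:2407.13399.

Imbens, G., Masoero, L., Rakhlin, A., Richardson, T. S. and Vijaykumar, S. (2026). Demonstration experiments. arXiv:2603.06941.

Imbens, G., Qin, C. and Wager, S. (2025). Admissibility of completely randomized trials: a large-deviation approach. arXiv:2506.05329.

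Martins, A. and Astudillo, R. (2016). From softmax to sparsemax. *Proc. ICML*.

Rosenblum, M., Fang, E. X. and Liu, H. (2020). Optimal, two-stage, adaptive enrichment designs for randomized trials, using sparse linear programming. *J. R. Stat. Soc. B* 82.

Rosenblum, M. and van der Laan, M. J. (2011). Optimizing randomized trial designs to distinguish which subpopulations benefit from treatment. *Biometrika* 98.

Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. *Ann. Math. Statist.* 24.

SenGupta, A. and Vermeire, L. (1986). Locally optimal tests for multiparameter hypotheses. *J. Amer. Statist. Assoc.* 81.

Shao, J., Gong, A., Shen, J. and Wei, W. (2026). A unified adaptive enrichment design for power enhancement. arXiv:2608.26558.

Simon, N. and Simon, R. (2013). Adaptive enrichment designs for clinical trials. *Biostatistics* 14.

van de Geer, S. and Wainwright, M. J. (2017). On concentration for (regularized) empirical risk minimization. *Sankhyā A* 79.
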